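# Minimax Statistical Transportability at Every Source: Bounded Shifts and When Their Costs Add

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical transportability asks whether a target distribution is determined by a source distribution and limited target measurements. We ask how accurately it can be estimated from $n$ target records, for the particular source at hand. Variables are finite-valued, the source is known, and the shifted mechanisms are unconfounded and change by bounded likelihood ratios. For one shift, an explicit semidefinite program gives the minimax $L_1$ risk of any target marginal, for every source and every $n$. It is exact up to a constant independent of all alphabet sizes when the shifted mechanism is measured, and up to a logarithm for any other measurements. For a fixed number of measured shifts, the risks add up to constants, and a polynomial-time estimator is rate-optimal, whenever each c\*-component of the query contains at most one shift or a plan with sufficient recall. When shifts may be confined to known parts of mechanisms, having at most one shift per c\*-component is also necessary for additivity on all instances. On every other diagram, the risk is NP-hard to approximate within any constant, and efficient rate-optimal estimation would break the noisy 3-XOR assumption. Finally, two binary mechanisms can each be learnable from few records given the other, yet jointly require exponentially many.

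## 1 Introduction

A model that is moved to a new population usually arrives with abundant old data and little new data. Causal knowledge should help, since only some mechanisms differ between the populations. Pearl and Bareinboim [2011] formalized this idea as *statistical transportability*. Correa and Bareinboim [2019] (CB, for short) decomposed a query into *c\*-factors*, used them to decide which target measurements suffice, and related the problem to dynamic plans.

That theory treats the target measurements as exactly known. Its motivation, however, is to save target data. A widely held expectation is that adaptation is modular: a learner pays for each changed mechanism, so a few changes are cheap [Bengio *et al.*, 2020; Schölkopf *et al.*, 2021]. Finite-sample guarantees support this through worst-case bounds in the sizes of probability tables [Acharya *et al.*, 2018; Bhattacharyya *et al.*, 2021; Jalaldoust and Bareinboim, 2025], or through selection among predictors fitted in the source [Kostin *et al.*, 2026]. They do not say what error is achievable for a given source, although the learner holds that source before collecting any target record. The following example shows what is at stake.

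**Example 1.** A patient has condition $X$. Two departments keep detailed charts $C_1,C_2$ and make binary decisions $A_1,A_2$, after which an outcome $Y$ occurs. The diagram has the edges
$$X\to C_1\to C_2\leftarrow X,\qquad C_1\to A_1,\qquad C_2\to A_2,\qquad X,A_1,A_2\to Y.$$
An analyst knows the joint distribution at one hospital and wants $P^*(x,y)$ at another, where

- **C1** only the first department follows a different policy;
- **C2** both do, and at both hospitals the second department also sees $C_1$ and $A_1$;
- **C3** both do, and each sees only its own chart.

In every case the query is transportable once the new policies are known. The policy tables may be enormous, though, and the source may render most of their entries irrelevant. We will see that, for bounded shifts, the best achievable error in C1 can be computed from the source, and that in C2 it is a sum of two such terms. In C3, both single-policy problems can be easy while the joint problem is exponentially hard.

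This paper determines the error source by source and characterizes when it is modular. In Sec. 3, we find the minimax risk for one shift. In Sec. 4, we compose shifts along the c\*-decomposition. In Sec. 5, we prove that the resulting graphical condition is complete.

The closest results on the statistical side concern linear estimators. These are near-minimax for hyperrectangles under squared loss [Donoho *et al.*, 1990] and for scalar linear functionals [Juditsky and Nemirovski, 2009]. For vector recovery in Gaussian noise, Juditsky and Nemirovski [2018] design them by semidefinite programming and prove optimality up to logarithmic factors. Our single-shift estimator follows that approach, and our bound for partial measurements is an analogue of theirs. The main new steps are the dimension-free lower bound, the composition theorem, and its converses.

## 2 Preliminaries

The source $P(\mathbf v)$ is induced by a structural causal model [Pearl, 2000] with acyclic diagram $\mathcal G$ and finite-valued observed variables $\mathbf V$. Each bidirected edge stands for an independent latent common cause. States of probability zero are allowed and are discarded. Unmarked expectations, and the norm $\|g\|_2=(Eg^2)^{1/2}$, refer to $P$. For a vector, $\|\cdot\|_1$ is the sum of absolute entries.

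The query is the target marginal on $\mathbf Z\subseteq\mathbf V$. Selection nodes point to the *shifted* variables $V_1,\dots,V_q$, listed in topological order, with parent sets $Pa_j$. These variables have no bidirected edges, while confounding elsewhere is unrestricted. We take them to lie in $An(\mathbf Z)$, the set consisting of $\mathbf Z$ and its ancestors, since other shifts do not affect the query.

**Definition 1 (Interface).** An interface of $V_j$ is a pair $S_j=(C_j,A_j)$ of known functions of $(V_j,Pa_j)$, the *context* and the *action*, such that $A_j\perp Pa_j\mid C_j$ under $P$. The *full interface* is $(Pa_j,V_j)$. An *instance* is a source together with an interface for each shifted variable.

**Definition 2 (Bounded Shift).** Fix $B>1$. A shift is a function $\theta_j$ of $S_j$ with $1/B\le\theta_j\le B$ and $E[\theta_j\mid C_j]=1$. The possible targets are
$$P_\theta(\mathbf v)=P(\mathbf v)\prod_{j=1}^q\theta_j(s_j).\tag{1}$$

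Thus $\theta_j=P^*(a_j|c_j)/P(a_j|c_j)$, and it has conditional mean one given all predecessors of $V_j$. A full interface permits every new mechanism within a factor $B$ of the old one. A smaller interface records further knowledge, for example that a policy reads only a given summary of its inputs. Plans whose actions are confounded in the source are covered when they meet the identification condition of Tian [2008]. In that case, take $P$ to be the identified law of $An(\mathbf Z)$ under a reference plan.

**Definition 3 (Transport Risk).** Given the instance and $n\ge1$ independent target records of $\mathbf W\subseteq\mathbf V$, let
$$R_n=\inf_{\hat P}\sup_\theta E_\theta\|\hat P-P_\theta(\mathbf Z)\|_1 .$$
Let $R_n^j$ be this risk when only $V_j$ shifts. Let $\bar R_n^j$ be the risk when the other shifts are revealed to the learner, maximized over their values.

Clearly $R_n^j\le\bar R_n^j\le R_n$. None of these quantities involves a supremum over sources. For $\mathbf Z=\mathbf X\cup\mathbf Y$, conditioning the positive part of $\hat P$ estimates $P^*(\mathbf y|\mathbf x)$ with at most twice the error, averaged over $P^*(\mathbf x)$. Our optimality claims concern the marginal.

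**Definition 4 (C\*-Component [CB]).** The c\*-components of the query are the connected components of $\mathcal G_{[An(\mathbf Z)]}$ after the directed edges leaving $\mathbf Z$ are deleted.

In computational statements, the diagram, the query and a rational $B$ are fixed. The input consists of the table of $P$, the interfaces, and $n$ in unary. We write $\alpha=1-1/B$ and $[N]=\{1,\dots,N\}$. Proofs are in the appendices.

## 3 Transporting across a Single Shift

Let $q=1$ and drop the index $j$. For a scalar or vector function $g$ of $S$, put $g^\circ=g-E[g\mid C]$ and
$$(\mathsf Tg)(\mathbf z)=E[g^\circ\,1\{\mathbf Z=\mathbf z\}],\qquad(\mathsf Og)(\mathbf w)=E[g^\circ\mid\mathbf W=\mathbf w].$$
Then $P_\theta(\mathbf z)=P(\mathbf z)+(\mathsf T\theta)(\mathbf z)$ and $P_\theta(\mathbf w)=P(\mathbf w)(1+(\mathsf O\theta)(\mathbf w))$. So $\mathsf T$ describes what a shift does to the query, and $\mathsf O$ describes what it does to the data.

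**Definition 5 (Transport Modulus).** Let
$$\Lambda_n=\max\ E\langle\phi^\circ(S),\psi(\mathbf Z)\rangle,\tag{2}$$
where $\phi,\psi$ map into the unit ball of a Euclidean space and satisfy
$$E\big\langle(\mathsf O\phi)(\mathbf W),\psi(\mathbf z)\big\rangle^2\le 1/n\quad\text{for every }\mathbf z.\tag{3}$$

This is a semidefinite program in the Gram matrix of the vectors. Its dual produces an estimator. Let $\Gamma$ be the set of matrices $M(s,\mathbf z)=\langle\phi(s),\psi(\mathbf z)\rangle$ with all vectors in a unit ball. Identify $\mathsf T$ with its matrix, and for any matrix $\mathsf D$ of that shape write
$$\|\mathsf D\|_\Gamma=\max_{M\in\Gamma}\sum_{s,\mathbf z}\mathsf D(s,\mathbf z)M(s,\mathbf z).$$
For functions $H_{\mathbf z}$ of $\mathbf W$, let $(\mathsf T_Hg)(\mathbf z)=E[H_{\mathbf z}\,\mathsf Og]$.

**Lemma 1 (Duality).** *We have*
$$\Lambda_n=\min_H\Big\{\|\mathsf T-\mathsf T_H\|_\Gamma+n^{-1/2}\sum_{\mathbf z}\|H_{\mathbf z}\|_2\Big\}.\tag{4}$$
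*An $H$ of value at most $2\Lambda_n$ can be found in polynomial time. Moreover, $\Lambda_{n'}\le\sqrt{n/n'}\,\Lambda_n$ for $n'\le n$.*

The two terms in (4) control the bias and the noise of
$$\hat P(\mathbf z)=P(\mathbf z)+\frac1n\sum_{i=1}^n\big(H_{\mathbf z}(\mathbf W_i)-EH_{\mathbf z}\big).\tag{5}$$

**Theorem 1.** *Let $q=1$, and let $S$ have $m$ states. There is $c_B>0$, depending only on $B$, such that for every diagram, instance, $\mathbf Z$, $\mathbf W$ and $n$,*
$$\frac{c_B\Lambda_n}{\log(2m)}\le R_n\le B\Lambda_n .$$
*If $S$ is a function of $\mathbf W$, then $c_B\Lambda_n\le R_n\le B\Lambda_n$. Estimator (5), with a minimizer of (4), achieves the upper bounds.*

In words, one convex program gives the whole learning curve of a source before any target data are collected. When the interface is measured, no estimator improves on (5) by more than a constant factor, however large the alphabets are.

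**Example 2.** Consider $Y\to X$ with $Y$ shifted, $\mathbf W=\{X\}$ and $\mathbf Z=\{Y\}$. In the source, $Y$ is uniform on $m\ge2$ classes. With probability $\lambda$ we have $X=Y$, and otherwise $X$ is uniform noise. The diagram alone does not license transport, because $\lambda$ could be zero.

Here $\mathsf Og=\lambda g^\circ$. For $\lambda>0$, the objective in (2) is therefore at most $t=\min\{1,\sqrt{m/n}/\lambda\}$, and $M=tI$ achieves $t(1-1/m)$. Thus $t/2\le\Lambda_n\le t$, and Theorem 1 gives the risk up to a logarithmic factor.

## 4 Composing Shifts and Dynamic Plans

From now on, every $S_j$ is a function of $\mathbf W$. The query itself need not be measured. Write $\mathsf T_j$ and $\Lambda_n^j$ for the quantities of Sec. 3 belonging to $V_j$, all computed from $P$.

With several shifts, the query is no longer linear in the unknowns, and upstream shifts distort the data on downstream ones. Both difficulties can be handled under the following condition, which adapts a notion from influence diagrams [Lauritzen and Nilsson, 2001; Milch and Koller, 2008].

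**Definition 6 (Sufficient Recall).** An instance has sufficient recall if, for every $j$, the interfaces of the earlier shifted variables *in the c\*-component of $V_j$* are jointly independent of $(A_j,\mathbf Z)$ given $C_j$, under $P$.

The condition is vacuous when each c\*-component contains at most one shifted variable. It also holds for plans in which each stage sees the earlier contexts and actions, as in case C2.

For a c\*-component $\mathbf K$, define
$$\rho_{\mathbf K,j}(\mathbf z)=E\Big[\prod_{i\le j,\ V_i\in\mathbf K}\theta_i\ \Big|\ \mathbf Z=\mathbf z\Big].$$

**Lemma 2 (Decomposition).** *We have $P_\theta(\mathbf z)=P(\mathbf z)\prod_{\mathbf K}\rho_{\mathbf K,q}(\mathbf z)$. Assume sufficient recall, let $V_j\in\mathbf K$, and put $r_j=\prod_{\mathbf K'\ne\mathbf K}\rho_{\mathbf K',j-1}$. Then some function $g_j$ of $S_j$, with $0\le g_j\le B^q$, satisfies*
$$P(\mathbf z)\,(\rho_{\mathbf K,j}-\rho_{\mathbf K,j-1})(\mathbf z)=(\mathsf T_jg_j)(\mathbf z),\tag{6}$$
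$$E[\theta_1\cdots\theta_j\mid S_j,\mathbf Z]=g_j(S_j)\,r_j(\mathbf Z).\tag{7}$$

By (6), each increment is a single-shift problem. By (7), the distortion from other components is a function of the query alone and involves only earlier shifts. It can therefore be removed without learning the mechanisms that caused it. Alg. 1 does so, with "clip" denoting truncation to $[B^{-q},B^q]$.

---
**Algorithm 1** Adapt

**Input:** an instance and $n\ge q$ target records. **Output:** an estimate of $P^*(\mathbf z)$.

1. Form $q$ disjoint batches of $n'=\lfloor n/q\rfloor$ records. Set every $\hat\rho_{\mathbf K}\equiv1$.
2. **For** $j=1,\dots,q$, with $\mathbf K$ the c\*-component of $V_j$:
   - (a) Set $\hat r_j\leftarrow\mathrm{clip}\big(\prod_{\mathbf K'\neq\mathbf K}\hat\rho_{\mathbf K'}\big)$.
   - (b) Solve (4) within a factor 2 for $V_j$ and $n'$. Replace $H_{\mathbf z}$ by $(E[H_{\mathbf z}\mid S_j])^\circ$.
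   - (c) Let $\hat\Delta_j(\mathbf z)$ be the mean over batch $j$ of $H_{\mathbf z}(S_j)\,E[1/\hat r_j(\mathbf Z)\mid S_1,\dots,S_j]$.
   - (d) Set $\hat\rho_{\mathbf K}(\mathbf z)\leftarrow\mathrm{clip}\big(\hat\rho_{\mathbf K}(\mathbf z)+\hat\Delta_j(\mathbf z)/P(\mathbf z)\big)$.
3. **Return** $P(\mathbf z)\prod_{\mathbf K}\hat\rho_{\mathbf K}(\mathbf z)$.
---

**Theorem 2.** *There are $c,c'>0$, depending only on $B$ and $q$, such that for every instance with sufficient recall and measured interfaces, and every $n\ge q$,*
$$c\sum_{j=1}^q\Lambda_n^j\ \le\ R_n\ \le\ c'\sum_{j=1}^q\Lambda_n^j .$$
*Adapt achieves the upper bound in polynomial time.*

## 5 Characterizing Modular Adaptation

We now consider two shifts in one c\*-component. A single shift is described by a matrix, whereas two can encode an arbitrary three-way array. For $\sigma:[N]^3\to[-1,1]$, write
$$\sigma[f,g](t)=\sum_{i,i'}\sigma(i,i',t)f(i)g(i').$$

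**Lemma 3 (Realization).** *Suppose two shifted variables share a c\*-component. There is $k\ge1$, depending only on the diagram and query, with the following property. Given any $\sigma$ whose entries are multiples of $1/D$, one can build in time polynomial in $N$ and $D$ an instance such that:*

*(i) The two interfaces are $(C,A)$ and $(C',A')$, and all others are constant. Under $P$ these four variables are independent, the contexts are uniform on $[N]$, and the actions are fair signs. The shifts are thus exactly $1+Af(C)$ and $1+A'g(C')$ with $|f|,|g|\le\alpha$.*

*(ii) The nonconstant part of $\mathbf Z$ consists of an index $t\in[N]$ and $k$ signs, with*
$$P_\theta(t,z_1,\dots,z_k)=\frac{1+N^{-k-1}\sigma[f,g](t)\,z_1\cdots z_k}{2^kN}.\tag{8}$$

One part of the next theorem uses the three-block form of a standard conjecture [Alekhnovich, 2003].

**Assumption 1 (Noisy 3-XOR).** There is $\gamma\in(0,1)$ such that the following holds for every integer $d$. Draw $dN$ independent uniform triples $(i,i',t)\in[N]^3$. Attach to them either independent fair signs, or independent signs of mean $\gamma f^*(i)g^*(i')h^*(t)$ for hidden uniform $f^*,g^*,h^*\in\{\pm1\}^N$. No randomized polynomial-time algorithm distinguishes the two cases with advantage bounded away from zero.

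**Theorem 3 (Completeness).** *Fix $\mathcal G$, the shifted variables, $\mathbf Z$ and $B$, and let $\mathbf W=\mathbf V$. Consider the following statements, where (b)–(d) range over all sources, all interfaces and all $n\ge q$.*

- *(a) No c\*-component of the query contains two shifted variables.*
- *(b) $R_n\le c\sum_j\bar R_n^j$ for some constant $c$.*
- *(c) $R_n$ can be approximated within a constant factor in polynomial time.*
- *(d) Some polynomial-time estimator has worst-case risk at most a constant times $R_n$.*

*If (a) holds, then (b), (c) and (d) hold. If (a) fails, then (b) fails, (c) fails unless P = NP, and (d) fails under Assumption 1.*

The converse uses interfaces that need not be full. This is unavoidable, since case C2 has two shifts in one component and is additive with full interfaces. For the effect of a plan on one outcome, we can also characterize additivity with full interfaces alone.

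**Theorem 4.** *Let $\mathbf Z=\{Y\}$ and $\mathbf W=\mathbf V$, let all interfaces be full, and put $F_j=\{V_j\}\cup Pa_j$. There is a constant $c$ with $R_n\le c\sum_jR_n^j$ for all sources and all $n\ge q$ if and only if $F_j$ d-separates $F_i$ from $Y$ whenever $i<j$.*

The constructions behind Theorem 3 compare risks that may both be small. Modularity also fails at a fixed error level, with full interfaces.

**Theorem 5.** *Consider case C3 of Example 1 with full interfaces and $\mathbf W=\mathbf V$. For all $N,L\ge1$ there is a source, with binary $A_1,A_2,Y$ and at most $(2N)^L$ states per variable, such that*
$$\bar R_n^1,\ \bar R_n^2\le B\,(n^{-1/2}+L^{-1/4})\ \text{ for all }n,\qquad R_n\ge\frac{\alpha^2}{8}\ \text{ for }n\le\frac{N-6}{16\ln B}.$$

Fix $\varepsilon>0$ and take $L=\lceil(2B/\varepsilon)^4\rceil$. If either new policy is revealed, whatever it is, then $\lceil(2B/\varepsilon)^2\rceil$ records give error $\varepsilon$. If neither is revealed, an error below $\alpha^2/8$ requires a number of records exponential in the bit length of a record.

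## 6 Conclusions

For bounded shifts of unconfounded mechanisms, we determined the minimax risk of transporting a marginal from each known source. The results cover one shift under arbitrary measurements, up to a logarithm, and measured shifts with sufficient recall, up to constants (Thms. 1 and 2). The c\*-decomposition of CB identifies exactly the diagrams on which the risks add for all sources and interfaces (Thm. 3). Outside those diagrams, a small number of individually easy changes need not make adaptation easy (Thm. 5). We leave open confounded shifts, optimal rates for conditional queries, and the classification for full interfaces when the query has several variables.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** The set $\Gamma$ consists of the off-diagonal blocks of positive semidefinite matrices with diagonal at most one, so it is compact and convex. Write $M_{\mathbf z}=M(\cdot,\mathbf z)$. The right side of (4) equals
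$$\inf_H\max_{M\in\Gamma}\sum_{\mathbf z}\Big\{(\mathsf TM_{\mathbf z})(\mathbf z)-E[H_{\mathbf z}\,\mathsf OM_{\mathbf z}]+n^{-1/2}\|H_{\mathbf z}\|_2\Big\}.$$
The expression is continuous, affine in $M$ and convex in $H$, so the minimax theorem lets us exchange the operations. The infimum over $H$ is $-\infty$ unless $\|\mathsf OM_{\mathbf z}\|_2\le n^{-1/2}$ for every $\mathbf z$, which is (3). In that case it equals the objective of (2).

Since $\|\mathsf T\|_\Gamma\le2$, the minimum is attained with $\sum_{\mathbf z}\|H_{\mathbf z}\|_2\le2\sqrt n$. The ellipsoid method solves this bounded convex problem to additive error $\delta$ in time polynomial in the input and $\log(1/\delta)$. Because $\|\mathsf Og\|_2\le\|g\|_\infty$, the matrix $M/\sqrt n$ is feasible for every $M\in\Gamma$. Hence $\Lambda_n\ge\max_{s,\mathbf z}|\mathsf T(s,\mathbf z)|/\sqrt n$, and polynomial precision gives a factor 2. If $\mathsf T=0$, take $H=0$.

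Scaling a feasible $M$ by $\sqrt{n'/n}$ proves the last claim. ∎

**Proof of Theorem 1.** Give $\theta$ any prior. Let $\mathbb E$ and $[\,\cdot\,]_p$ denote expectation and $L_p$ norm over the prior and the data.

*Upper bound.* Estimator (5) has bias $-\mathsf D\theta$, where $\mathsf D=\mathsf T-\mathsf T_H$. Its variance at $\mathbf z$ is at most $B\|H_{\mathbf z}\|_2^2/n$.

Regard $\phi(s)=\theta(s)/B$ as a vector of norm at most one in $L_2$ of the prior. Let $\psi(\mathbf z)$ be the unit vector along $(\mathsf D\theta)(\mathbf z)$, or zero if that vanishes. The definition of $\|\cdot\|_\Gamma$ gives $\sum_{\mathbf z}[(\mathsf D\theta)(\mathbf z)]_2\le B\|\mathsf D\|_\Gamma$. Therefore, for every prior,
$$\sum_{\mathbf z}\big[\hat P(\mathbf z)-P_\theta(\mathbf z)\big]_2\le B\Lambda_n.\tag{9}$$
Point priors give $R_n\le B\Lambda_n$.

*A prior for the lower bound.* Take an optimizer $\phi,\psi$ of (2), with matrix $M$. Let $\partial_{\mathbf z}$ denote differentiation in a parameter $\xi$ along $\psi(\mathbf z)$. We construct a density $\pi(\xi)$ and functions $g_\xi$ of $S$ such that, on the support of $\pi$,
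$$|g_\xi|\le1,\qquad|\partial_{\mathbf z}g_\xi|\le1,\qquad\|\mathsf O\partial_{\mathbf z}g_\xi\|_2\le n^{-1/2},\tag{10}$$
and such that, for a number $\kappa$ specified below,
$$[\partial_{\mathbf z}\log\pi]_4\le7,\qquad\sum_{\mathbf z}\mathbb E\,(\mathsf T\partial_{\mathbf z}g_\xi)(\mathbf z)=\kappa\Lambda_n.\tag{11}$$

Suppose first that $S$ is a function of $\mathbf W$, so that $\mathsf Og=g^\circ$. Extend $\phi^\circ(s)/2$ to a unit vector $\tilde\phi(s)$ using a new coordinate in which every $\psi(\mathbf z)$ vanishes. Let $\xi$ be standard Gaussian and set
$$g_\xi(s)=\sin\langle\tilde\phi(s),\xi\rangle .$$
Then $\partial_{\mathbf z}g_\xi(s)=\frac12M_{\mathbf z}^\circ(s)\cos\langle\tilde\phi(s),\xi\rangle$. Constraint (3) says $\|M^\circ_{\mathbf z}\|_2\le n^{-1/2}$, and centering contracts this norm, so (10) holds. The cosine has mean $e^{-1/2}$ for every $s$, and $\mathsf TM^\circ_{\mathbf z}=\mathsf TM_{\mathbf z}$. Hence (11) holds with $\kappa=e^{-1/2}/2$.

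For general $\mathbf W$, put $L=1+\sqrt{2\ln(4m)}$ and $g_\xi(s)=\langle\phi(s),\xi\rangle/L$. Let $\pi$ be proportional to the standard Gaussian density times $\chi^4$, where
$$\chi(\xi)=\min\big\{1,\ (L-\max_s|\langle\phi(s),\xi\rangle|)_+\big\}.$$
By a union bound, $\chi=1$ with Gaussian probability at least $1/2$. Since $\chi$ is 1-Lipschitz, $[\partial_{\mathbf z}\log\pi]_4\le6^{1/4}+4\cdot2^{1/4}<7$. Also $\partial_{\mathbf z}g_\xi=M_{\mathbf z}/L$. So (10) and (11) hold with $\kappa=1/L$.

*Lower bound.* Put $\beta=\alpha/2$ and $\theta=1+\beta g_\xi^\circ$. This is a valid shift, because $1/B\le\theta\le2-1/B\le B$. The derivative of the joint log density of $\xi$ and the data is
$$\ell_{\mathbf z}=\partial_{\mathbf z}\log\pi+\sum_{i=1}^n\frac{\beta\,(\mathsf O\partial_{\mathbf z}g_\xi)(\mathbf W_i)}{1+\beta\,(\mathsf Og_\xi)(\mathbf W_i)}.$$
Given $\xi$, the summands are independent and centered. By (10), they are bounded by $B$ and have variance at most $B/n$. Their sum thus has fourth moment at most $B^3+3B^2$, so $[\ell_{\mathbf z}]_4\le9B$.

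Let $e_{\mathbf z}$ be the posterior mean of $P_\theta(\mathbf z)$ minus its true value. Integration by parts in $\xi$, as in the van Trees inequality [Gill and Levit, 1995], gives
$$\mathbb E[e_{\mathbf z}\ell_{\mathbf z}]=\mathbb E\,\partial_{\mathbf z}P_\theta(\mathbf z)=\beta\,\mathbb E\,(\mathsf T\partial_{\mathbf z}g_\xi)(\mathbf z).$$
There is no boundary term, since the density is locally Lipschitz with Gaussian decay. Hölder's inequality gives $[e]_{4/3}\le[e]_1^{1/2}[e]_2^{1/2}$. Summing over $\mathbf z$ and applying Cauchy–Schwarz yields
$$\beta\kappa\Lambda_n\le9B\Big(\sum_{\mathbf z}[e_{\mathbf z}]_1\Big)^{1/2}\Big(\sum_{\mathbf z}[e_{\mathbf z}]_2\Big)^{1/2}.$$
The posterior mean minimizes squared error, so the second sum is at most $B\Lambda_n$ by (9). By Jensen's inequality, its mean absolute error is at most twice that of any estimator, so the first sum is at most $2R_n$. Therefore
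$$R_n\ge\frac{\beta^2\kappa^2}{162B^3}\,\Lambda_n,$$
which proves both lower bounds. ∎

## Appendix B: Proofs for Section 4

**Proof of Lemma 2.** Each c\*-component $\mathbf K$ is a union of c-components of $\mathcal G_{[An(\mathbf Z)]}$, and its parents lie in $\mathbf K\cup\mathbf Z$. By the c-component factorization [Tian and Pearl, 2002], the law of $An(\mathbf Z)$ is a product of one function of $\mathbf K\cup\mathbf Z$ for each $\mathbf K$. Hence the groups of interfaces belonging to different components are mutually independent given $\mathbf Z$. With (1), this gives the product formula.

Let $u=\prod_{i<j,\,V_i\in\mathbf K}\theta_i$. Sufficient recall gives $E[u\mid S_j,\mathbf Z]=\omega(C_j)$ for some function $\omega$. Put $g_j=\omega\theta_j$, so that $g_j^\circ=\omega(\theta_j-1)$. The left side of (6) is
$$E[u(\theta_j-1)1\{\mathbf Z=\mathbf z\}]=(\mathsf T_jg_j)(\mathbf z).$$
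This step is a form of the performance difference identity [Kakade and Langford, 2002]. Eq. (7) follows from $E[u\theta_j\mid S_j,\mathbf Z]=g_j$ and the independence of the components given $\mathbf Z$. ∎

**Proof of Theorem 2.** The lower bound follows from $R_n\ge\max_jR_n^j$ and Theorem 1.

For the upper bound, put $b=B^q$ and condition on the batches before $j$. The replacement in step (b) is an orthogonal projection that preserves $\mathsf T_H$. After it, $(\mathsf T_Hg)(\mathbf z)=E[H_{\mathbf z}g]$.

Later shifts have conditional mean one, so in the target $(S_1,\dots,S_j)$ has density $\theta_1\cdots\theta_j$ relative to $P$. By (7), $\hat\Delta_j$ has mean $\mathsf T_H\tilde g$, where
$$\tilde g=g_j\,E[r_j/\hat r_j\mid S_j],\qquad\|\tilde g\|_\infty\le b^3,\qquad E|\tilde g-g_j|\le b^2E|r_j-\hat r_j| .$$
Its variance at $\mathbf z$ is at most $b^3\|H_{\mathbf z}\|_2^2/n'$. Now write
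$$\mathsf T_H\tilde g-\mathsf T_jg_j=(\mathsf T_H-\mathsf T_j)\tilde g+\mathsf T_j(\tilde g-g_j),$$
and use $\|\mathsf Dg\|_1\le\|\mathsf D\|_\Gamma\|g\|_\infty$ and $\|\mathsf T_jg\|_1\le2E|g|$. The conditional mean of $\|\hat\Delta_j-\mathsf T_jg_j\|_1$ is then at most
$$2b^3\Lambda_{n'}^j+2b^2E|r_j-\hat r_j| .$$

Let $e_j$ be the mean, over the data, of $\sum_{\mathbf K}E|\hat\rho_{\mathbf K}-\rho_{\mathbf K,j}|$ after stage $j$. All the true factors and all $r_j$ lie in $[1/b,b]$, so clipping does not increase errors. At most $q$ factors differ from one, so their product is Lipschitz with a constant depending only on $B$ and $q$. By (6),
$$e_0=0,\qquad e_j\le c''(e_{j-1}+\Lambda_{n'}^j)$$
for some $c''=c''(B,q)$. Since $\Lambda^j_{n'}\le\sqrt{2q}\,\Lambda_n^j$, the product formula of Lemma 2 gives the bound. Apart from solving (4), the algorithm only takes sums over the source table and the records. ∎

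## Appendix C: Proofs for Section 5

We use two facts about families of targets in which at most two mechanisms shift. Both follow from $B^{-2n}P^n\le P_\theta^n\le B^{2n}P^n$.

- **(F1)** If two query values are at distance $\delta$, then $R_n\ge B^{-2n}\delta/2$. This is the triangle inequality under $P^n$.
- **(F2)** If more than $2B^{2n}$ query values are pairwise at distance at least $\delta$, then $R_n\ge\delta/4$. Otherwise some estimator errs by less than $\delta/2$ with probability above $1/2$ under each target. These events are disjoint, and each has $P^n$-probability above $B^{-2n}/2$, which is impossible.

**Proof of Lemma 3.** Call the two variables $V,V'$, and make the latent causes explicit nodes. For $Z\in\mathbf Z$, let $\mathcal A(Z)$ consist of $Z$ and the nodes with a directed path to $Z$ that meets $\mathbf Z$ only at its end. These sets cover $An(\mathbf Z)$, and each edge retained in Definition 4 lies inside one of them. Since $V,V'$ are connected, there are distinct $Z_1,\dots,Z_k\in\mathbf Z$ and nodes $U_1,\dots,U_{k-1}\notin\mathbf Z$ with
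$$V\in\mathcal A(Z_1),\qquad V'\in\mathcal A(Z_k),\qquad U_i\in\mathcal A(Z_i)\cap\mathcal A(Z_{i+1}).$$
If $V\notin\mathbf Z$, put $U_0=V$. Otherwise $V=Z_1$, and we let $U_0$ be a parent of $V$ outside $\mathbf Z$. Such a parent exists because $V$ has no bidirected edge and is not alone in its component. Define $U_k$ from $V'$ in the same way.

Make the following independent draws. A node with several roles uses separate coordinates for them.

- Each $U_i$ draws $\xi_i$ uniformly from $[N]$, and each $U_{i-1}$ draws $\zeta_i$ uniformly from $[2D]$.
- Each $U_i$ with $0<i<k$ draws a fair sign $\epsilon_i$. The nodes $V$ and $V'$ draw fair signs $\epsilon_0$ and $\epsilon_k$.
- The node $Z_k$ draws $t$ uniformly from $[N]$.

Copy the draws along the paths defining the sets $\mathcal A(Z_i)$. Put $\mu_i=1\{\xi_{i-1}=\xi_i\}$ for $i<k$, and $\mu_k=\sigma(\xi_{k-1},\xi_k,t)$. Let $\eta_i=1$ if $\zeta_i\le D(1+\mu_i)$ and $\eta_i=-1$ otherwise, so that $\eta_i$ has conditional mean $\mu_i$. The value of $Z_i$ is just
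$$z_i=\epsilon_{i-1}\epsilon_i\eta_i,$$
together with $t$ when $i=k$. Nodes with no role are constant.

Set $(C,A)=(\xi_0,\epsilon_0)$ and $(C',A')=(\xi_k,\epsilon_k)$. If $V\notin\mathbf Z$, the first pair consists of coordinates of $V$. If $V=Z_1$, then $\xi_0$ is held by a parent, and $\epsilon_0=z_1\epsilon_1\eta_1$ is a function of $V$ and its parents. In both cases $\epsilon_0$ is independent of the parents and $\xi_0$. The same holds for $V'$, which proves (i).

Under every target, $t$ is uniform. A product of a nonempty proper subset of the $z_i$ contains some $\epsilon_i$ with $0<i<k$ exactly once, so it has mean zero given $t$. The full product has conditional mean
$$E[f(\xi_0)g(\xi_k)\mu_1\cdots\mu_k\mid t]=N^{-k-1}\sigma[f,g](t).$$
Fourier inversion gives (8). ∎

**Proof of Theorem 3.** If (a) holds, Lemma 1 and Theorems 1 and 2 give (b)–(d). Suppose (a) fails, and apply Lemma 3. An estimate of $\sigma[f,g]$ can be substituted into (8). Conversely, an estimate $\hat P$ yields
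$$\hat h(t)=N^{k+2}\sum_{z_1,\dots,z_k}z_1\cdots z_k\,\hat P(t,z_1,\dots,z_k),$$
with $\|\hat h-\sigma[f,g]\|_1\le N^{k+2}\|\hat P-P_\theta(\mathbf Z)\|_1$. So, after multiplying all risks by $N^{k+2}$, the problem is to estimate $\sigma[f,g]$ in $\ell_1$. We use this scale below.

*Failure of (b).* Identify $[N]$ with a vector space over $\mathbb F_2$, and take $\sigma(i,i',t)=1\{i+i'=t\}$. When $g$ is revealed, the sample mean of $NAg(C+t)$ is unbiased for $\sigma[f,g](t)$, with standard deviation at most $N/\sqrt n$. By symmetry, $\sum_j\bar R_n^j\le2N^2/\sqrt n$.

For each of the $N$ characters $\chi$, we have $\sigma[\alpha\chi,\alpha\chi]=\alpha^2N\chi$. These vectors are pairwise at distance $\alpha^2N^2$. For $N>2B^{2n}$, (F2) gives $R_n\ge\alpha^2N^2/4$. The ratio of the two bounds is $\alpha^2\sqrt n/8$, which is unbounded.

*Failure of (c).* Håstad [2001] proved the following for every $\delta>0$. Given an average $p(x)$ of signed monomials, each in three distinct $\pm1$ variables, it is NP-hard to distinguish $\max p\ge1-\delta$ from $\max p\le\delta$.

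Let $\sigma(i,i',t)$ be the coefficient of $x_ix_{i'}x_t$ in $p$, and let $\nu=\max_{|f|,|g|\le1}\|\sigma[f,g]\|_1$. The trilinear form of $\sigma$ equals $6p$ on the diagonal. By polarization, its value at $(f,g,h)$ is
$$\frac18\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,p(\epsilon_1f+\epsilon_2g+\epsilon_3h).$$
Since $p$ is multilinear and homogeneous of degree three, $6\max p\le\nu\le27\max p$.

The zero estimate gives $R_q\le\alpha^2\nu$. Applying (F1) to $(\pm\alpha f,\alpha g)$, for a maximizing pair $f,g$, gives $R_q\ge B^{-2q}\alpha^2\nu$. A constant-factor approximation of $R_q$ would therefore solve Håstad's problem for small $\delta$.

*Failure of (d).* Suppose a polynomial-time estimator has risk at most $cR_n$, with $c\ge1$. Given the signed triples of Assumption 1, let $\sigma(i,i',t)$ be the sum of the signs on that triple, divided by $dN$. Write $\langle f,f'\rangle_N=\frac1N\sum_if(i)f'(i)$ and $\delta=3/\sqrt d$.

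Apply Hoeffding's inequality and a union bound over the $2^{3N}$ triples of sign vectors, and extend by multilinearity. With probability $1-o(1)$,
$$\Big\|\sigma[f,g]-\frac\gamma N\langle f,f^*\rangle_N\langle g,g^*\rangle_N\,h^*\Big\|_1\le\delta\quad\text{for all }|f|,|g|\le1.\tag{12}$$
For fair signs, (12) holds with $\gamma$ replaced by zero.

In the planted case, the sample means of $Af^*(C)$ and $A'g^*(C')$ estimate the two inner products. Hence $R_n\le\delta+2/\sqrt n$. Choose constants $n\ge q$ and $d$ with $c(\delta+2/\sqrt n)\le\gamma\alpha^2/8$.

Under the target $(\alpha f^*,\alpha g^*)$, with probability at least $1/2$, the assumed estimator returns $\hat h$ within $3\gamma\alpha^2/8$ of $\gamma\alpha^2h^*/N$. Then $\langle\operatorname{sign}\hat h,h^*\rangle_N\ge1/4$. If we instead feed it records drawn from the known source, this event still has probability at least $B^{-2n}/2$. On this event,
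$$\max_{|f|,|g|\le1}\sum_t\sigma[f,g](t)\operatorname{sign}\hat h(t)\ge\gamma/4-\delta .$$
For fair signs, (12) bounds the same maximum by $\delta$, whatever $\hat h$ is. The maximum of a bilinear form over two cubes can be approximated within an absolute constant in polynomial time [Alon and Naor, 2006]. For large $d$, this distinguishes the two cases with advantage $B^{-2n}/2-o(1)$, contradicting Assumption 1. ∎

**Proof of Theorem 4.** Suppose the separations hold. Then $\bigcup_{i<j}F_i$ is independent of $Y$ given $F_j$. It is also independent of $V_j$ given $Pa_j$. Together these statements give sufficient recall, so Theorems 1 and 2 apply.

Suppose the separation fails for some $i<j$. Then $V_j\ne Y$. Let $V_i,V_j$ draw fair signs $A,A'$, and copy both to $Y$ along directed paths. All nodes are deterministic apart from the draws specified. If $V_i$ is not an ancestor of $V_j$, set $Y=AA'$ and $\xi_0=1$.

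Otherwise, make the latent causes explicit. The moralization criterion [Lauritzen *et al.*, 1990] gives a path $U_0,U_1,\dots,Y$ that starts in $F_i$ and avoids $F_j$, in which consecutive nodes belong to a common family (an ancestor of $Y$ together with its parents). Let $U_{k+1}$ be the first node on it that is not an ancestor of $V_j$. The head $U$ of a family containing $U_k$ and $U_{k+1}$ is not an ancestor of $V_j$ either, so it is a child of $U_k$.

Let $U_0,\dots,U_k$ draw fair signs $\xi_0,\dots,\xi_k$. For $t<k$, let the head of a family containing $U_t$ and $U_{t+1}$ compute $\xi_t\xi_{t+1}$. Copy these products to $Y$, and copy $\xi_k$ to $Y$ through $U$. Multiplying everything gives $Y=AA'\xi_0$. The nodes of $F_j$ hold only $A$, $A'$ and the products.

In both cases $Y$ is independent of $F_j$. Every other shifted variable is either deterministic given its parents or has a family that does not hold $A'$. Hence all the operators $\mathsf T_1,\dots,\mathsf T_q$ vanish, and so do all single-shift risks. Yet the shifts $\theta_i=1+\alpha A\xi_0$ and $\theta_j=1\pm\alpha A'$ give $E_\theta Y=\pm\alpha^2$. By (F1), $R_n>0$. ∎

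**Proof of Theorem 5.** The construction runs the two-server retrieval scheme of Chor *et al.* [1998] on a short random list. Draw $I\in[N]^L$, $r\in\{0,1\}^L$ and $t\in[L]$ independently and uniformly. With $e_t$ the $t$-th unit vector, put
$$X=I_t,\qquad C_1=(I,r),\qquad C_2=(I,r\oplus e_t).$$
These three nodes are pairwise adjacent, so this law is compatible with the diagram. Let $A_1,A_2$ be independent fair signs, and let $Y=A_1A_2$. The shifts are $1+A_1f(C_1)$ and $1+A_2g(C_2)$ with $|f|,|g|\le\alpha$.

For any $h\in\{\pm1\}^N$, take $f(I,r)=g(I,r)=\alpha\prod_lh(I_l)^{r_l}$. Then $E_\theta[Y\mid X]=\alpha^2h(X)$. The Varshamov–Gilbert bound supplies at least $e^{N/8}$ vectors $h$ at pairwise Hamming distance at least $N/4$. Their query values are at distance at least $\alpha^2/2$, so (F2) gives the lower bound on $R_n$.

Now reveal $g$, and apply Theorem 1 to the source $P\cdot(1+A_2g)$. For feasible vectors in (2), write
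$$\phi^\circ=A_1u(C_1),\qquad v(x)=\tfrac12\big(\psi(x,1)-\psi(x,-1)\big).$$
Both $u$ and $v$ have norm at most one, and (3) gives $E\langle u(C_1),v(x)\rangle^2\le1/n$ for each $x$. The objective equals $E[g(C_2)\langle u(C_1),v(X)\rangle]$.

Let $\hat\Sigma=\frac1L\sum_lv(I_l)v(I_l)^\top$ and $\Sigma=E\hat\Sigma$. Independence of the $I_l$ gives $E\|\hat\Sigma-\Sigma\|_F^2\le1/L$. Since $t$ is uniform given $C_1$,
$$\Lambda_n^2\le E[u^\top\hat\Sigma u]\le E[u^\top\Sigma u]+E\|\hat\Sigma-\Sigma\|_F\le n^{-1}+L^{-1/2}.$$
This bounds $\bar R_n^1$. The pair $C_1,C_2$ is exchangeable given $X$, so the same argument bounds $\bar R_n^2$. ∎

## References

[Acharya *et al.*, 2018] J. Acharya, A. Bhattacharyya, C. Daskalakis, and S. Kandasamy. Learning and testing causal models with interventions. arXiv:1805.09697.

[Alekhnovich, 2003] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*.

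[Alon and Naor, 2006] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4).

[Bengio *et al.*, 2020] Y. Bengio et al. A meta-transfer objective for learning to disentangle causal mechanisms. In *ICLR*.

[Bhattacharyya *et al.*, 2021] A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712.

[Chor *et al.*, 1998] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *Journal of the ACM*, 45(6).

[Correa and Bareinboim, 2019] J. D. Correa and E. Bareinboim. From statistical transportability to estimating the effect of stochastic interventions. In *IJCAI*.

[Donoho *et al.*, 1990] D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 18(3).

[Gill and Levit, 1995] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

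[Håstad, 2001] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4).

[Jalaldoust and Bareinboim, 2025] K. Jalaldoust and E. Bareinboim. Adapting, fast and slow: On few-shot transportability of compositions. arXiv:2512.22777.

[Juditsky and Nemirovski, 2009] A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37(5A).

[Juditsky and Nemirovski, 2018] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 1(2).

[Kakade and Langford, 2002] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*.

[Kostin *et al.*, 2026] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe, and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.

[Lauritzen and Nilsson, 2001] S. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47(9).

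[Lauritzen *et al.*, 1990] S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5).

[Milch and Koller, 2008] B. Milch and D. Koller. Ignorable information in multi-agent scenarios. Technical report, MIT CSAIL.

[Pearl, 2000] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

[Pearl and Bareinboim, 2011] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. In *AAAI*.

[Schölkopf *et al.*, 2021] B. Schölkopf et al. Toward causal representation learning. *Proceedings of the IEEE*, 109(5).

[Tian, 2008] J. Tian. Identifying dynamic sequential plans. In *UAI*.

[Tian and Pearl, 2002] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*.
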